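# A Reduction from Exact Weighted Matching to Crudely Approximate Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pettie reduced maximum weight matching with integer weights at most $N$ to $N$ maximum cardinality matchings. He asked whether the dependence on $N$ can be improved, and whether maximum weight *perfect* matching admits such a reduction. We show that both are possible in general graphs, given a very crude subroutine for finding cheap augmenting paths.

Suppose a data structure is handed a maximum weight matching and, as unmatched edges lose weight, reports augmenting paths that lose at most $\alpha$ times the least possible weight. Then both problems can be solved exactly at the cost of $O(\alpha\log^5 n\log(nN))$ runs of this structure and of a cardinality matching algorithm, plus near-linear work per run. Alternatively, suppose an algorithm turns a maximum weight matching into a perfect matching while losing at most $\alpha$ times more weight than necessary. Then both problems can be solved exactly at the cost of $2^{O(\sqrt{\log n\log 2\alpha})}\log 2N$ runs of it. Neither subroutine returns dual variables. These results are reductions: we do not construct fast subroutines for general graphs, and we claim no new unconditional running time.

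*Keywords:* Graph algorithms, maximum weight matching, reductions

## 1. Introduction

Let $G=(V,E,w)$ have $n$ vertices, $m\ge n$ edges, and integer weights of magnitude at most $N$. The maximum weight matching problem (MWM) asks for a heaviest set of disjoint edges, the perfect version (MWPM) insists that they cover $V$, and the cardinality version (MCM) has unit weights. Adding $\Theta(nN)$ to every weight reduces MWPM to MWM. This is harmless if the dependence on $N$ is logarithmic, and ruinous if it is linear.

The main bounds for general graphs are as follows.

$$\text{MWM and MWPM}:\quad\begin{cases}O(mn+n^2\log n) & [4]\\ O(m\sqrt n\log(nN)) & [5]\\ \tilde O(Nn^\omega)\ \ \text{(rand.)} & [6]\end{cases}$$

$$\text{MWM only}:\quad\begin{cases}O(N)\text{ calls to MCM} & [1,2]\\ N\cdot m^{1+o(1)}\ \ \text{(rand.)} & [1,2]\text{ with }[7]\end{cases}$$

Kao, Lam, Sung, and Ting [3] reduced bipartite MWM to $N$ calls to MCM. Huang and Kavitha [2] did the same for general graphs, and Pettie [1] obtained both results from a short primal-dual algorithm of Gabow. Pettie's two closing questions, on the dependence on $N$ and on MWPM, have since become more pressing. General MCM now has a randomized $m^{1+o(1)}$-time algorithm [7] (see also [8]), and weighted bipartite matching takes almost linear time [9]. In general graphs, however, the reduction yields almost linear time only for MWM with $N=n^{o(1)}$.

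For flows there are several ways to turn rough answers into accurate ones. Garg and Könemann [10] build approximate flows from shortest paths under increasing lengths. Zuzic [11] boosts crude *dual* solutions of undirected transshipment. The closest result to ours is due to Haeupler, Jiang, and Saranurak [12], who reduce exact minimum cost flow to computing $(1\pm\epsilon)$-approximate *primal-dual pairs* for bounded-cost flow, with $\epsilon=o(1/\log^9 n)$. None of these has to contend with blossoms.

**New Results.** We show that all the accuracy in weighted matching, and all the work on dual variables, can be supplied by a generic reduction. If $M$ is a maximum weight matching, define the *loss* of a matching $M'$ to be $w(M)-w(M')\ge0$. The loss of an augmenting path $P$ is that of $M\oplus P$. Fix $1\le\alpha\le n$ and consider two subroutines. Each receives a graph with $O(\log n)$-bit integer weights of either sign, a maximum weight matching $M$, and an optimal laminar dual solution.

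* **SP$_\alpha$** is a data structure, initialized with a set $A$ of free vertices. An update lowers the weight of an unmatched edge. A query returns an augmenting path starting in $A$ whose loss is at most $\alpha$ times the minimum, or reports that there is none. Updates may depend on earlier answers.
* **APX$_\alpha$** returns a perfect matching whose loss is at most $\alpha$ times the minimum, or reports that there is none.

Theorem 3.5 reduces MWM and MWPM to MCM and SP$_\alpha$ with overhead $\tilde O(\alpha\log 2N)$. Theorem 3.7 reduces them to APX$_\alpha$ alone, with overhead $n^{o(1)}\log 2N$ whenever $\alpha=n^{o(1)}$. Thus approximating the loss within a subpolynomial factor is as hard as exact weighted matching, up to subpolynomial factors in time. In the bipartite case our calls to APX$_\alpha$ are ordinary instances of $\alpha$-approximate minimum cost perfect matching with non-negative costs.

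This falls short of an unconditional answer to Pettie's questions, since we do not implement either subroutine using MCM. Approximate decremental distances in directed graphs can now be maintained in almost linear time [13]. Theorem 3.5 shows that a path-reporting analogue for augmenting paths would suffice, even with stretch $n^{o(1)}$.

We borrow the heavy path treatment of inherited blossoms from Gabow [14] and Gabow and Tarjan [15], blossom liquidation from Duan, Pettie, and Su [5], length doubling from [10], and the use of MCM on the contracted tight subgraph from [1].

## 2. Preliminaries

### 2.1. The Maximum Weight Matching LP

It is convenient to give each vertex a *price* $w(v)$, which is collected if $v$ is free. The *value* of a matching is the weight of its edges plus the prices of its free vertices, and $\mathrm{opt}(G)$ is the maximum value. All prices in the input are zero. We regard $w$ as a vector indexed by $E\cup V$ and write $\|\cdot\|$ for the $\ell_1$ norm.

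A dual solution assigns $y(v)$ to each vertex and $z(B)\ge0$ to each set in a laminar family $\Omega$ of odd sets. Its *slacks* and its objective are

$$s(u,v)=y(u)+y(v)+\sum_{B\ni u,v}z(B)-w(u,v),\qquad s(v)=y(v)-w(v),$$

$$\Phi=\sum_v y(v)+\sum_B z(B)\lfloor|B|/2\rfloor.$$

Let $E[B]$ be the set of edges inside $B$, and let $\mathrm{def}(B,M')=\lfloor|B|/2\rfloor-|M'\cap E[B]|\ge0$. Every matching $M'$ satisfies

$$\Phi-\mathrm{value}(M')=\sum_{e\in M'}s(e)+\sum_{v\text{ free in }M'}s(v)+\sum_Bz(B)\,\mathrm{def}(B,M').\tag{1}$$

To *liquidate* $B$ is to add $z(B)/2$ to $y(v)$ for all $v\in B$ and remove $B$ from $\Omega$. This preserves the slack of edges inside $B$ and adds $z(B)/2$ to the slack of edges leaving $B$.

### 2.2. Matchings and Blossoms

A blossom $B$ is formed by an odd cycle of vertices and smaller blossoms, and $E_B$ denotes the edges of all these nested cycles. For each $v\in B$, the set $E_B$ contains a perfect matching of $B-v$ that has $\mathrm{def}=0$ in every sub-blossom.

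**Property 2.1.** Let $M$ be a matching and $(\Omega,y,z)$ a dual solution.

1. *Domination.* All slacks are non-negative.
2. *Tightness.* Edges of $M$ have slack zero, and $\mathrm{def}(B,M)=0$ for all $B\in\Omega$. The vertex of $B$ not matched inside $B$ is its *base*.
3. *Blossoms.* $\Omega$ is a nested family of blossoms. For each $B\in\Omega$, the edges of $E_B$ have slack zero and include $M\cap E[B]$.

We call $(M,\Omega,y,z)$ a *state* if all three conditions hold, and a *weak state* if the first two do. A free vertex is *active* if its slack is positive and *passive* otherwise. A (weak) state with no active vertex is *complete*. By (1), a complete weak state has $\mathrm{value}(M)=\Phi=\mathrm{opt}(G)$.

The next lemma records two uses of one search of Edmonds' algorithm [16], which takes $O(m\log n)$ time [17].

**Lemma 2.2.** *A state can be made complete in $O(m\log n)$ time if (a) it has exactly one active vertex, or (b) $M$ has maximum value. In case (b), $M$ is unchanged, and matched vertices may have price $-\infty$.*

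*Proof.* Let a clock $t$ run down to zero. An active vertex joins the search as a root when $t$ equals its slack, so all roots have slack $t$. The search halts early only if it finds a tight alternating path from a root to another free vertex, or to an outer vertex of slack zero. In case (a), flipping this path leaves no active vertex. In case (b), flipping it would reduce the right side of (1) by at least $t>0$, which is impossible. ∎

Our dual adjustments destroy the tightness of blossoms. The following lemma restores it.

**Lemma 2.3.** *A complete weak state can be converted to a complete state, with the same matching, weights, and prices, in $O(m\log^2n)$ time.*

*Proof.* Liquidate every set containing a free vertex. No matched edge leaves such a set, so tightness is preserved. Delete the free vertices, let $U$ be the remaining vertex set, and ignore the prices for now.

For each $B\in\Omega$ with $|B|>|U|/2$, transfer $z(B)$ to $U\setminus B$, add $z(B)/2$ to $y$ on $B$, and subtract it on $U\setminus B$. No edge slack changes. Exactly one matched edge leaves $B$, so $\mathrm{def}(U\setminus B,M)=0$. After merging duplicates and discarding singletons, we have a laminar family whose sets have size at most $|U|/2$.

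For each maximal set $B$, give every $v\in B$ the price $y(v)$. The restriction to $G[B]$ is a complete weak state, to which we apply the lemma recursively. The new $y$-values are at least the old ones, with equality at the base. Hence edges leaving $B$ remain dominated and the matched one remains tight. Together these solutions give a state on $G[U]$ with all prices $-\infty$.

Now restore the free vertices and their prices. Attach to each $v\in U$ a new free vertex $v^*$ of price zero, by an edge whose weight is the original price $w(v)$. Give all free vertices $y$-values large enough for domination. Matchings of finite value in this graph correspond to matchings of $G$ of the same value, so Lemma 2.2(b) applies. Afterwards $y(v^*)=0$, and hence $y(v)\ge w(v)$. The vertices $v^*$ have degree one, so they lie in no blossom and can be deleted.

The recursion has depth $O(\log n)$, and the graphs at each depth are disjoint. ∎

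A multiset of paths has *congestion* $\gamma$ if each vertex lies on at most $\gamma$ of them. Let $\chi$ denote incidence vectors.

**Lemma 2.4.** *If $\mathcal P$ is a multiset of augmenting paths for $M$ with congestion $\gamma$, then*

$$x=\chi(M)+\frac1{2\gamma}\sum_{P\in\mathcal P}\big(\chi(M\oplus P)-\chi(M)\big)$$

*is a convex combination of matchings, each covering all vertices covered by $M$.*

*Proof.* The vector $x$ is non-negative. Its degree is at most one everywhere, and exactly one at the vertices covered by $M$. By Edmonds' description of the matching polytope [16], it remains to check each odd set $B$.

Put $d=\mathrm{def}(B,M)$, so that $2d+1$ vertices of $B$ are not matched inside $B$. If $M\oplus P$ has $g>0$ more edges inside $B$ than $M$ does, then $d\ge1$ and $P$ contains at least $2g$ of those vertices. So $x(E[B])-|M\cap E[B]|$ is at most $0$ if $d=0$, and at most $(2d+1)/4\le d$ otherwise. ∎

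### 2.3. The Residual Graph

The *residual graph* $R$ of a weak state is obtained by attaching a free pendant vertex $v^*$ to each $v\in V$. Its prices are zero and its edge weights are

$$r(u,v)=\sum_{B\ni u,v}z(B)-s(u,v),\qquad r(v,v^*)=-s(v).\tag{2}$$

The dual solution $(\Omega,0,z)$ shows that $M$ is a maximum weight matching of $R$. A *residual path* is an augmenting path of $R$ with at least one end that is active in $G$. Its *length* is its loss, namely

$$\mathrm{len}(P)=\sum_{e\in P\setminus M}s(e)+\sum_Bz(B)\,\mathrm{def}(B,M\oplus P),\tag{3}$$

where $s(v,v^*)=s(v)$. Matching $v$ to $v^*$ represents leaving $v$ free.

## 3. A Maximum Weight Matching Algorithm

The algorithm maintains an exact optimum for perturbed weights $\tilde w\ge w$, and halves a bound on $\|\tilde w-w\|$ in each round. We first describe a procedure that completes a state at the expense of a small perturbation, and then describe the rounds.

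Let $h=\lceil\log_2n\rceil+1$, $\kappa=5h$, and $\epsilon=1/(16\kappa)$, and let $\gamma$ be a sufficiently large constant multiple of $h$. Here $n$ always refers to the original input. The quality parameter $\rho\ge1$ is fixed in Section 3.1.

The procedure $\mathrm{Finish}(\Delta)$ sets $\eta=\Delta/(4\gamma^3\rho)$. While the number $F$ of active vertices is at least two, it lets $D$ be the largest integer power of two with $FD\le\eta$, and executes a *Blocking* step followed by an *Augmentation* or a *Dual Adjustment*. If one active vertex remains, it applies Lemma 2.2(a). The *cost* of a step is the total amount it adds to weights, to prices, and to $y$-values of active vertices.

**Blocking.** Find one of the following.

* **(A)** A multiset $\mathcal P$ of at least $\epsilon F/\rho$ residual paths, with congestion $\gamma$, each of length at most $\rho D$.
* **(B)** A function $\ell:V\to\mathbb R_{\ge0}$ with $\ell(V)\le\epsilon FD$, such that $\mathrm{len}(P)+\ell(P)>2D$ for every residual path $P$. Here $\ell(P)$ is the sum of $\ell$ over the vertices of $P$ in $V$.

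This is the only step that uses SP$_\alpha$ or APX$_\alpha$.

**Augmentation.** In case (A), call $B\in\Omega$ *broken* if $\mathrm{def}(B,M\oplus P)\ge1$ for some $P\in\mathcal P$. Liquidate the set $\mathcal L$ of broken blossoms all of whose ancestors are broken. Raise weights and prices just enough to give slack zero to all matched edges, passive vertices, and edges of $\mathcal P$. For a pendant edge $(v,v^*)$, this means raising the price of $v$.

Let $K$ consist of the edges of $R$ that now have slack zero, with the remaining root blossoms contracted. A free node of $K$ is *required* if it contains a vertex that was active before this step, and *optional* otherwise. Take two copies of $K$ and of its matching, and match the two copies of each optional node by a new edge. As in [1], use one MCM call to extend this matching to a maximum one without uncovering any node. Keep the copy in which more required nodes are covered, extend its matching through the blossoms, and drop the pendant edges. The result is a state with no new active vertices.

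**Lemma 3.1.** *If $\mathcal P$ consists of $T$ paths of total length $\lambda$, then Augmentation costs at most $\gamma\lambda$ and eliminates at least $T/(2\gamma)$ active vertices. If the paths are disjoint, the MCM call is unnecessary.*

*Proof.* By (3), $z(\mathcal L)\le\lambda$. Liquidating $B$ adds $z(B)/2$ to the slack of the matched edge at its base, or to the base itself if it is free. It adds the same amount to each edge of $P\setminus M$ leaving $B$.

Put $d=\mathrm{def}(B,M\oplus P)$. There are at most $2d+1$ such edges, which is at most $3d$ if $d\ge1$. If $d=0$ and there is such an edge, then $P$ contains the base of $B$, and this happens for at most $\gamma$ paths. By (3), the cost is at most $\frac32\lambda+\frac{\gamma+1}2z(\mathcal L)\le\gamma\lambda$.

No remaining root blossom is broken. Therefore each $M\oplus P$ contracts to a matching of $K$ that covers all previously covered nodes and some required node. Its symmetric difference with the contraction of $M$ contains an augmenting path starting at that required node. By the previous paragraph, $P$ contains the base of each node on this path. We thus obtain $T$ augmenting paths in $K$ with congestion $\gamma$.

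By Lemma 2.4, some matching of $K$ covers all previously covered nodes and at least $T/(2\gamma)$ required nodes. Used in both copies, it extends to a matching that covers every optional node as well. So the maximum matching covers at least $T/\gamma$ required nodes in the two copies together.

If the paths of $\mathcal P$ are disjoint then so are the paths in $K$, and we can simply flip them all. ∎

**Dual Adjustment.** In case (B), add $\ell(v)$ to $y(v)$ for every $v$. Add it also to the weight of the matched edge at $v$, or to the price of $v$ if $v$ is passive. This gives a weak state. Temporarily raise the price of each active vertex to its $y$-value and apply Lemma 2.3. Lower these temporary prices by $D$ and apply Lemma 2.2(b). Finally, restore the true prices of the active vertices.

**Lemma 3.2.** *Dual Adjustment is well defined, costs at most $\epsilon FD$, and changes neither $M$ nor the set of active vertices. It changes $y(v)$ by $\ell(v)-D$ at each active $v$.*

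*Proof.* Each vertex of $V$ on a residual path meets exactly one unmatched edge of that path. Adding $\ell$ therefore increases the length of $P$ by $\ell(P)$, after which all lengths exceed $2D$. In particular, the path $(v,v^*)$ shows that each active $v$ has slack greater than $2D$, so it is still active at the end of the step.

We must show that $M$ has maximum value under the lowered temporary prices, for which each active vertex has slack $D$. Consider flipping one component of the symmetric difference of $M$ with another matching. If the component has no active end then, by (1), the value does not increase. Otherwise the component is a residual path $P$, once we append a pendant edge if its other end becomes free. By (1) and (3), the value changes by at most $2D-\mathrm{len}(P)<0$. These changes are additive over components. ∎

**Lemma 3.3.** *Suppose that some vertex $v_0$ initially satisfies*

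$$\Phi-y(v_0)\le\mathrm{opt}(G-v_0)+\kappa\Delta.\tag{4}$$

*Then* $\mathrm{Finish}(\Delta)$ *executes $O(\rho\log^4n)$ Blocking steps and returns a complete state for weights $\tilde w\ge w$ with $\|\tilde w-w\|\le\Delta$.*

*Proof.* Suppose an Augmentation eliminates $j$ of the $F$ active vertices. By Lemma 3.1, $j/F\ge\epsilon/(2\gamma\rho)$, and the cost is at most

$$\gamma\cdot2\gamma j\cdot\rho D\le2\gamma^2\rho\eta\cdot j/F.$$

The sum of $j/F$ over all Augmentations is at most $1+\ln n\le\gamma$. Hence there are at most $2\gamma^2\rho/\epsilon$ Augmentations, and their total cost is at most $\Delta/2$.

Let $\hat w$ be the current weights with the price of each active vertex replaced by its $y$-value, and let $\Psi$ be the optimum of $G-v_0$ under $\hat w$. By (1), initially $\Psi\le\Phi-y(v_0)$. Moreover, $\Psi$ never falls below the initial value of $\mathrm{opt}(G-v_0)$. An Augmentation increases $\Psi$ by at most its cost.

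After a Dual Adjustment, $M$ is optimal in $G$ under $\hat w$. Choose an optimal matching $M_1$ of $G-v_0$ that is as close to $M$ as possible. A component of $M\oplus M_1$ avoiding $v_0$ could be flipped back without decreasing the value of $M_1$. So $M\oplus M_1$ is either empty or a single path ending at $v_0$. In either case, at least $F-1$ active vertices other than $v_0$ are free in $M_1$. Evaluating $M_1$ under the previous $\hat w$ shows that the step decreased $\Psi$ by at least

$$(F-1)D-\epsilon FD\ge FD/4.$$

By (4), the sum of $FD$ over all Dual Adjustments is at most $4(\kappa\Delta+\Delta/2)\le8\kappa\Delta$. Their total cost is therefore at most $8\epsilon\kappa\Delta=\Delta/2$. Since $FD>\eta/2$, there are at most $64\kappa\gamma^3\rho$ of them. ∎

Condition (4) allows the duality gap of $G$ itself to be arbitrarily large. This is what lets us liquidate a whole chain of nested blossoms at once.

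**Initialization.** Let $M$ and $\Omega$ be empty and set $y(v)=N/2$ for all $v$. This state is complete for the weights $\tilde w$ obtained by raising every price to $N/2$. Set $\Gamma=nN/2$.

**Blossom Dissolution.** A round begins with a complete state $(M^\circ,\Omega^\circ,y^\circ,z^\circ)$ for weights $\tilde w\ge w$ with $\|\tilde w-w\|\le\Gamma$. For $B\in\Omega^\circ$, let $G_B$ be the graph $G[B]$ with prices zero and weights

$$w_B(u,v)=w(u,v)-y^\circ(u)-y^\circ(v)-\sum_{A\supsetneq B}z^\circ(A).$$

Define

$$\Gamma_B=\frac{\Gamma|B|}n+\sum_{e\in E[B]}\big(\tilde w(e)-w(e)\big),\qquad\Gamma_{\rm top}=2\Gamma.$$

Call $B$ a *head* if it is a root of $\Omega^\circ$ or has at most half the vertices of its parent. Each blossom has at most one child that is not a head. So a head $B$ starts a maximal chain $B=B_1\supset\cdots\supset B_t$ of successive children in which $B_2,\dots,B_t$ are not heads. Let $\mathcal C(B)$ be the set of heads that are children of blossoms in this chain.

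Process the heads from the bottom up. When we reach $B$, each $C\in\mathcal C(B)$ has a complete state for a perturbation of $G_C$, with vertex duals $y_C\ge0$. Combine the matchings and blossoms of these states, add their perturbations to $w_B$, and set

$$y(v)=y_C(v)+\tfrac12\sum_{i:\,v\in B_i}z^\circ(B_i).$$

Here $C$ is the member of $\mathcal C(B)$ containing $v$, and the first term is zero if there is none. Run $\mathrm{Finish}(\Gamma_B/(4h))$ on this instance.

Finally, combine the states of the root blossoms in the same way on all of $G$, adding their perturbations to $w$ and setting $y(v)=y_C(v)+y^\circ(v)$. Run $\mathrm{Finish}(\Gamma_{\rm top}/(4h))$.

**Lemma 3.4.** *Every call to* Finish *receives a state satisfying (4). The round ends with a complete state for a perturbation of $w$ of norm at most $\Gamma/2$.*

*Proof.* Consider a head $B$. An edge inside some $C\in\mathcal C(B)$ keeps its slack, because its weight and its dual both grow by $\sum_{i:B_i\supset C}z^\circ(B_i)$. For any other edge $(u,v)$ of $G_B$, domination in the old state gives

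$$w_B(u,v)\le\sum_{i:\,u,v\in B_i}z^\circ(B_i)\le y(u)+y(v).$$

Vertex slacks remain non-negative, so the combination is a state. The same reasoning applies to the final call.

We prove (4) by induction. Heads are nested fewer than $h$ deep, and $\sum_C\Gamma_C\le\Gamma_B$ for disjoint blossoms $C\subseteq B$. By Lemma 3.3, the perturbation accumulated inside $B$ is at most $\Gamma_B/4$.

Put $Z_B=\sum_{A\subseteq B}z^\circ(A)\lfloor|A|/2\rfloor$. The old $z$-values inside $C$ are a feasible dual for $G_C$. Hence the objective of the complete state on $C$ is at most $Z_C$ plus the norm of its perturbation. Choose any $v_0\in B_t$. Since $y(v_0)\ge\frac12\sum_iz^\circ(B_i)$,

$$\Phi-y(v_0)\le\sum_{C\in\mathcal C(B)}Z_C+\frac{\Gamma_B}4+\sum_iz^\circ(B_i)\frac{|B_i|-1}2=Z_B+\frac{\Gamma_B}4.$$

On the other hand, $E_B$ contains a perfect matching of $B-v_0$ with $\mathrm{def}=0$ in every old sub-blossom. Its edges were tight for $\tilde w$, so its weight in $G_B$ is at least $Z_B-\Gamma_B$. This proves (4), because $\frac54\Gamma_B=\kappa\cdot\Gamma_B/(4h)$.

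For the final call, let $v_0$ be an auxiliary isolated vertex whose price and $y$-value are zero. The old objective is the optimum under $\tilde w$, which is at most $\mathrm{opt}(G)+\Gamma$. Therefore $\Phi\le\mathrm{opt}(G)+\Gamma+\Gamma_{\rm top}/4$, which again implies (4). Including this call there are at most $h$ levels, so the total perturbation is at most $\Gamma_{\rm top}/4=\Gamma/2$. ∎

We halve $\Gamma$ after each round. After $O(\log(nN))$ rounds $\Gamma<1$, and the current matching has true weight greater than $\mathrm{opt}(G)-1$. By integrality it is a maximum weight matching.

### 3.1. Implementation and Efficiency

Let $\mathrm{mcm}(m)$ and $\mathrm{apx}_\alpha(m)$ be the running times of MCM and APX$_\alpha$ on graphs of size $O(m)$. Let $\mathrm{sp}_\alpha(m)$ be the total time of SP$_\alpha$ when the size of the graph, the number of updates, and the total size of the answers are all $O(m)$. We assume that each of these functions, divided by $m$, is non-decreasing. The calls to Finish then form $O(\log n\log(nN))$ groups, each on vertex-disjoint graphs, and a group costs no more than one call on $G$. We count arithmetic operations at unit cost.[^1]

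[^1]: All weights and duals are dyadic rationals, and each search or step lengthens them by $O(\log n)$ bits. Charging for bit operations multiplies the work done outside the subroutines by $\rho\log^{O(1)}(nN)$. The subroutines see only $O(\log n)$-bit integers.

The sums $\sum_P\mathrm{def}(B,M\oplus P)$, which identify the broken blossoms, can be computed with nearest common ancestor queries and subtree sums. Thus an iteration of Finish takes $O(m\log^2n)$ time, apart from Blocking and at most one MCM call.

Both implementations of Blocking start in the same way. Let $\delta$ be the largest integer power of two that is at most $\epsilon D/(2n^2)$. Round all slacks and $z$-values down to multiples of $\delta$, and truncate them at the first multiple of $\delta$ above $\rho D$. Define a residual graph from the rounded values by (2). The matching $M$ still has maximum weight in it. Since $\rho$ will be $n^{O(1)}$, its weights are $O(\log n)$-bit integers in units of $\delta$.

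Rounding does not increase lengths, so outcome (B) carries over to the true lengths. Counted with multiplicity, (3) has at most $2n^2$ terms. So a path of rounded length at most $(\rho-1)D$ has true length at most $\rho D$.

Start with $\ell(v)=\delta$ for all $v$, which contributes at most $\epsilon FD/2$ to $\ell(V)$. We keep $\ell(v)$ subtracted from the weight of each unmatched edge at $v$. The loss of $P$ is then its rounded length plus $\ell(P)$, and $M$ remains of maximum weight.

To *penalize* $P$ is to double $\ell$ on its vertices. This increases $\ell(V)$ by at most the loss of $P$. We only penalize paths of loss at most $\rho D$. Hence the penalized paths have congestion at most $1+\log_2(\rho D/\delta)\le\gamma$.

**Theorem 3.5.** *For any $1\le\alpha\le n$, MWM and MWPM in general graphs can be solved in time*

$$O\big(\alpha\log^5n\log(nN)\big)\cdot\big(\mathrm{sp}_\alpha(m\log n)+\mathrm{mcm}(m)+m\log^2n\big).$$

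*Proof.* Let $\rho=4\alpha$, and initialize SP$_\alpha$ on the rounded residual graph, with $A$ the set of active vertices. As long as a query returns a path of loss at most $2\alpha D$, record the path and penalize it. Once $\lceil\epsilon F/\rho\rceil$ paths have been recorded, return them as outcome (A).

If the process stops earlier then every residual path has loss greater than $2D$. The penalties have added at most $(\epsilon F/\rho)\cdot2\alpha D=\epsilon FD/2$ to $\ell(V)$, so we have outcome (B). By the congestion bound, there are $O(m\log n)$ updates and the answers have total size $O(n\log n)$. Lemmas 3.3 and 3.4 complete the proof. ∎

We now turn to APX$_\alpha$. Let $\nu(\Lambda)$ be the maximum number of disjoint residual paths of current loss at most $\Lambda$.

**Lemma 3.6.** *Let $f,\Lambda>0$ be real numbers with $f\le F$. If $\nu(\Lambda)\ge f$, then at most two calls to* APX$_\alpha$*, on graphs of size $O(m+n\log n)$, find at least $f/8$ disjoint residual paths of loss at most $4\alpha\Lambda$. If $G$ is bipartite, these calls are instances of bipartite minimum cost perfect matching with non-negative costs.*

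*Proof.* Let $q=\lceil f\rceil$. Take a Beneš network [18] with more than $F$ inputs and outputs. This is an acyclic digraph of size $O(F\log F)$ in which the first $j$ inputs can be joined to any $j$ outputs by disjoint paths. Replace each node $a$ by a matched edge $(a^-,a^+)$, and each arc $(a,b)$ by an unmatched edge $(a^+,b^-)$. All these edges have weight zero. Identify the active vertices with vertices $a^+$ of distinct outputs, and delete $a^-$ for the first $q+1$ inputs.

Call the first $q$ inputs *required*, and all other free vertices *optional*. Take two copies of this graph and join the copies of each optional vertex by an unmatched edge of weight zero. The dual $(\Omega,0,z)$, used in both copies, shows that the matching has maximum weight. Call APX$_\alpha$ on this instance.

By assumption, there are at most $q$ disjoint residual paths, each of loss at most $\Lambda$, that have $q$ or $q+1$ active ends in total. Extend them through the network, flip them in both copies, and match the remaining free vertices across. This is a perfect matching of loss at most $2q\Lambda$. Hence the matching returned loses at most $\alpha q\Lambda$ in one of the copies.

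In that copy, the symmetric difference with the original matching contains at least $q/2$ augmenting paths that start at required inputs. Every component has non-negative loss, so these paths lose at most $\alpha q\Lambda$ in total. At least $q/4$ of them lose at most $4\alpha\Lambda$ each. Such a path follows the arcs of the network to an active vertex and then traverses a residual path. If that residual path ends at an active vertex, the path returns through the network to an input. Network edges have weight zero, so the residual path has the same loss.

If $G$ is bipartite then $\Omega$ is always empty. All residual weights are non-positive and matched edges have weight zero, so loss is simply cost with respect to $-r\ge0$. To keep the instance bipartite, attach the network only to the active vertices on one side, and treat the others as optional. Try both sides, with $f/2$ in place of $f$. ∎

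A call to Lemma 3.6 *succeeds* if it returns paths as described. Failure implies $\nu(\Lambda)<f$. The paths returned may be much longer than $\Lambda$, so penalizing them need not reduce $\nu(\Lambda)$ at all. We therefore lower $f$ and $\Lambda$ together, in stages.

**Theorem 3.7.** *For any $1\le\alpha\le n$, MWM and MWPM in general graphs can be solved in time*

$$2^{O(\sqrt{\log n\log2\alpha})}\cdot\log 2N\cdot\mathrm{apx}_\alpha(m+n\log n).$$

*On bipartite graphs,* APX$_\alpha$ *may be replaced by any $\alpha$-approximation algorithm for bipartite minimum cost perfect matching with non-negative costs.*

*Proof.* Define

$$L=\left\lceil\sqrt{\log n/\log(16\alpha)}\right\rceil,\quad k=\lceil n^{1/L}\rceil,\quad Q=(16\alpha)^L,\quad\rho=128\alpha\gamma Q,$$

and, for $0\le i\le L$,

$$\Lambda_i=2D(16\alpha)^{L-i},\qquad f_i=\frac{\epsilon F}{16\gamma Qk^i}.$$

First call Lemma 3.6 with $(f_0,\Lambda_0)$. If it succeeds we have outcome (A), since $f_0/8\ge\epsilon F/\rho$ and $4\alpha\Lambda_0\le(\rho-1)D$. These paths are disjoint, so Augmentation needs no MCM call.

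Otherwise execute stages $i=1,\dots,L$. Stage $i$ repeatedly calls Lemma 3.6 with $(f_i,\Lambda_i)$ and penalizes the paths found, until a call fails. Thus the stage begins with $\nu(\Lambda_{i-1})<f_{i-1}$ and ends with $\nu(\Lambda_i)<f_i$. Since $f_L\le1$, at the end every residual path has loss greater than $2D$.

We claim that the number $T$ of paths found in stage $i$ is less than $8\gamma f_{i-1}$. Use the weights from the start of the stage, and put $\Lambda=4\alpha\Lambda_i=\Lambda_{i-1}/4$. Each of the $T$ paths has loss at most $\Lambda$. Add to the objective a reward of $2\Lambda$ for each active vertex covered, so that flipping any one of these paths gains at least $\Lambda$. By Lemma 2.4, some matching $M'$ covers all vertices covered by $M$ and gains at least $T\Lambda/(2\gamma)$.

The components of $M\oplus M'$ are alternating cycles and augmenting paths, all of non-negative loss. A component with positive gain is therefore a residual path of loss less than $4\Lambda$, and it gains at most $4\Lambda$. It follows that $T/(8\gamma)\le\nu(4\Lambda)<f_{i-1}$, as claimed.

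Stage $i$ thus makes at most $64\gamma k+1$ calls. The penalties over all stages add to $\ell(V)$ at most

$$\sum_{i=1}^L8\gamma f_{i-1}\cdot\frac{\Lambda_{i-1}}4\le4\gamma f_0\Lambda_0=\frac{\epsilon FD}2,$$

so we have outcome (B).

A Blocking step uses $O(\gamma kL)$ calls to APX$_\alpha$. Each of $k$, $Q$, $\alpha$, and $\log n$ is $2^{O(\sqrt{\log n\log2\alpha})}$, so Lemmas 3.3 and 3.4 give the stated bound. ∎

Both reductions are deterministic. A Monte Carlo APX$_\alpha$ may be used by repeating each call $O(\log(nN))$ times and keeping the best perfect matching. Conversely, an exact MWPM algorithm implements APX$_1$, which gives the following equivalence.

**Corollary 3.8.** *MWPM in general graphs can be solved in time $m^{1+o(1)}\log^{O(1)}2N$ if and only if* APX$_\alpha$ *can be implemented within such a bound, on weights of magnitude at most $N$, for some $\alpha=n^{o(1)}$. This holds for deterministic algorithms and for randomized ones.*

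## 4. Conclusion

To remove the linear dependence on $N$ from the reduction of weighted matching to cardinality matching, and to extend the reduction to perfect matchings, it is enough to find augmenting paths whose loss is right to within a factor $n^{o(1)}$. Can APX$_\alpha$ be implemented with $n^{o(1)}$ calls to MCM, or SP$_\alpha$ in almost linear time, for such an $\alpha$? In general graphs our subroutines must handle the $z$-terms in (3). Would an approximation algorithm for non-negative edge costs suffice, as it does in bipartite graphs?
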